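# The Convergence Rate of SP and CoSaMP Is $2\delta/\pi$ to First Order in the Restricted Isometry Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace Pursuit (SP) and Compressive Sampling Matching Pursuit (CoSaMP) recover $s$-sparse signals at a linear rate when the restricted isometry constant (RIC) $\delta$, of order $3s$ and $4s$ respectively, is small. The best known rates are $\sqrt2\,\delta+O(\delta^3)$. We ask what the true worst-case rate is, and show that for both algorithms it equals $2\delta/\pi+\delta^{3+o(1)}$ as $\delta\to0$. We also give an explicit rate that improves the known ones by a factor of at least $\sqrt2$ throughout their range. In particular, a rate below $1/2$ holds for $\delta\le0.431$, instead of about $0.31$. The upper bounds allow noise and signals that are not exactly sparse.

## I. Introduction

Compressed sensing seeks to recover an $s$-sparse vector $x\in\mathbb R^N$ from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ and typically $m\ll N$. Greedy pursuits do this iteratively, and their guarantees are usually stated through the RICs of Candès and Tao [1]. Without noise, such a guarantee reads
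$$\|x-x^n\|_2\le\rho^n\|x\|_2, \tag{1}$$
where the convergence rate $\rho$ depends only on the RIC.

Two of the most studied pursuits are SP, due to Dai and Milenkovic [2], and CoSaMP, due to Needell and Tropp [3]. Following Foucart [4] and Lee, Bresler and Junge [5], Song, Xia and Liu [6] obtained $\rho<1$ under $\delta_{3s}<0.4859$ for SP and $\delta_{4s}<0.5$ for CoSaMP. Their conditions for $\rho<1/2$ are $\delta_{3s}<0.3063$ and $\delta_{4s}<0.3083$. Shen and Li [7] and Zhao and Luo [8] sharpened the pruning estimate, which raises the two CoSaMP constants to $0.5102$ and $0.3122$. These rates, the best that we know of, are $\sqrt2\,\delta+O(\delta^3)$. They come from bounding a single iteration, and for SP the factor $\sqrt2\,\delta$ in (1) cannot be lowered (Remark 2).

This leaves a question that seems not to have been asked: *can the worst iteration be repeated, and if not, how fast do the algorithms really converge?* We allow a constant factor in (1), independent of the sparsity and the dimensions, and call the best resulting rate $\rho^*(\delta)$. For both algorithms and $\delta\le1/5$ we prove
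$$\frac{2\delta}{\pi}+\frac{4\delta^3}{\pi^3}\ \le\ \rho^*(\delta)\ \le\ \frac{2\delta}{\pi}+\min\Big\{2\delta^2,\ c_*\delta^3\ln^3\frac1\delta\Big\}, \tag{2}$$
where $c_*$ is an absolute constant. Thus the sharp leading constant is $2/\pi$. We also give explicit upper and lower bounds on the whole range covered by [6], [8].

Section II fixes notation and collects known estimates. Section III proves the results for SP, and Section IV treats CoSaMP. Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $v_J$ for the vector that agrees with $v$ on $J$ and vanishes elsewhere. Let $S$ index the $s$ largest magnitudes of the signal. The measurements are
$$y=\Phi x_S+e',$$
where $e'$ contains both the noise and the contribution of the remaining entries. In lemmas and proofs we abbreviate $x_S$ to $x$ and put $\nu=\|e'\|$.

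The *least squares solution on $J$* minimizes $\|y-\Phi z\|$ over vectors $z$ supported in $J$. Both algorithms start from $T_0=\emptyset$ and $x^0=0$. Iteration $n$ is as follows, with ties broken arbitrarily.

1. Let $\Delta_n$ index the $s$ (SP) or $2s$ (CoSaMP) largest magnitudes of the proxy $\Phi^*(y-\Phi x^{n-1})$.
2. Set $U_n=T_{n-1}\cup\Delta_n$.
3. Let $\tilde x^n$ be the least squares solution on $U_n$.
4. Let $T_n\subseteq U_n$ index the $s$ largest magnitudes of $\tilde x^n$.
5. For SP, let $x^n$ be the least squares solution on $T_n$. For CoSaMP, let $x^n=(\tilde x^n)_{T_n}$.

Steps 1–2 are called identification, step 3 debiasing, and step 4 pruning.

**Definition 1 ([1]).** The RIC $\delta_k$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ for all $k$-sparse $v$.

Throughout, $0<\delta<1$, and we assume $\delta_{3s}\le\delta$ for SP and $\delta_{4s}\le\delta$ for CoSaMP. The letter $C$ denotes positive constants depending only on $\delta$. We put $E=\Phi^*\Phi-I$ and $\kappa=(1+\delta)/(1-\delta)$.

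**Definition 2.** The *worst-case rate* $\rho^*(\delta)$ is the infimum of the $\rho>0$ for which
$$\sup\frac{\|x-x^n\|}{\rho^n\|x\|}<\infty .$$
The supremum is over all $n$ and $s$, all matrices satisfying the RIC assumption, and all nonzero $s$-sparse $x$, with $y=\Phi x$.

Uniformity in $s$ matters, since under the conditions of [6] both algorithms terminate after $O(s)$ noiseless iterations [9].

**Lemma 1 (Consequences of the RIC bound [6, Lemmas 1, 2]).** If $v$ is supported in $R=S\cup U_n$, then $\|(Ev)_R\|\le\delta\|v\|$. Moreover $\|(\Phi^*e')_R\|\le\sqrt{1+\delta}\,\nu$.

Let $M_n=S\setminus U_n$ be the set of missed indices. As in [9], we track $a_n=\|x_{M_n}\|$. We also write
$$d_n=x-x^n,\qquad \tilde d_n=x-\tilde x^n=x_{M_n}+u_n,\qquad w_n=(\tilde x^n)_{U_n\setminus T_n},$$
where $u_n$ is supported in $U_n$. The normal equations of step 3 are
$$\big(\Phi^*(\Phi\tilde d_n+e')\big)_{U_n}=0. \tag{3}$$
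Since $(\tilde x^n)_{T_n}$ is a best $s$-term approximation of $\tilde x^n$,
$$\|w_n\|\le\|\tilde x^n-(\tilde x^n)_S\|=\|(u_n)_{U_n\setminus S}\|. \tag{4}$$
With $\varphi=(1+\sqrt5)/2$, set
$$K=\frac{\sqrt{1+\delta^2}}{1-\delta^2}\ \text{ for SP},\qquad K=\sqrt{\frac{1+\varphi\delta^2}{1-\delta^2}}\ \text{ for CoSaMP}.$$
The second value is the smaller one.

**Lemma 2 (One iteration [6]–[8]).** For $n\ge1$,
$$a_{n+1}\le\sqrt2\,\delta\|d_n\|+C\nu,\qquad \|u_n\|\le\frac{\delta a_n}{\sqrt{1-\delta^2}}+C\nu,\qquad \|d_n\|\le Ka_n+C\nu. \tag{5}$$

*Proof.* The first bound is [6, Lemmas 6, 7]. By [6, Lemma 5], the least squares solution $z$ on $J\subseteq U_n$ satisfies
$$\|(x-z)_J\|\le\delta\|x-z\|+C\nu,\qquad \|x-z\|\le\frac{\|x_{S\setminus J}\|}{\sqrt{1-\delta^2}}+C\nu,$$
and pruning satisfies $\|x_{U_n\setminus T_n}\|\le\sqrt2\|u_n\|$. Taking $J=U_n$ gives the second bound. For SP, taking $J=T_n$ and using $\|x_{S\setminus T_n}\|^2\le a_n^2+2\|u_n\|^2$ gives the third.

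For CoSaMP, keeping the $s$ largest entries of a vector multiplies its distance to any $s$-sparse vector by at most $\varphi$ ([7], [8, Lemma 2.2]). Applied to $\tilde x^n$ and $x_{U_n}$, this gives $\|d_n\|^2\le a_n^2+\varphi^2\|u_n\|^2$, and the third bound follows. ∎

The known rate is $\rho_0=\sqrt2\,\delta K$. It is below $1$ for $\delta<0.48586\ldots$ (SP) and $\delta<0.51016\ldots$ (CoSaMP).

The next lemma is the source of $2/\pi$. It is the dual form of the classical fact that the adjacency matrix of an $n$-vertex path has trace norm about $4n/\pi$ [11]. Below, $\int$ denotes the mean over $\theta\in[0,2\pi]$.

**Lemma 3.** If $b_1,\dots,b_n$ are orthonormal and $G$ is symmetric with $\|G\|\le1$, then $\sum_{k<n}\langle b_{k+1},Gb_k\rangle\le2n/\pi$.

*Proof.* The vector $b(\theta)=\sum_kb_ke^{ik\theta}$ has squared norm $n$. With the Hermitian inner product,
$$\sum_{k<n}\langle b_{k+1},Gb_k\rangle=\int\cos\theta\,\langle b(\theta),Gb(\theta)\rangle\le n\int|\cos\theta|=\frac{2n}\pi. \tag{6}$$
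∎

## III. Subspace Pursuit

We use the analysis of [6] to obtain some geometric decay, and then improve the rate by studying a whole run. The main device is to group the true indices by the last time they are missed. Partitions of the support by magnitude have been used to count iterations [9], [14]; ours depends on the run instead. The lemmas of this section are stated and proved for both algorithms.

Assume $\rho_0<1$ and put $q=\min\{1.005\rho_0,(1+\rho_0)/2\}$. By (5), $a_{k+1}\le\rho_0a_k+C_0\nu$ for some $C_0=C_0(\delta)>0$. Let $\Lambda=C_0/(q-\rho_0)$, and call $k$ *active* if $a_k>\Lambda\nu$. If $k$ is not active, neither is $k+1$.

Fix an active $n\ge2$. Every $k\le n$ is then active, so
$$a_{k+1}\le qa_k,\qquad \nu/a_k\le q^{n-k}/\Lambda\qquad(1\le k\le n). \tag{7}$$

We write $\xi_k$ for nonnegative numbers, possibly changing from line to line, with $\sum_{k<n}\xi_k^2\le C$. Thus $\sum_{k<n}\xi_k\le C\sqrt n$. Sums, products and multiples by $C$ of such sequences are of the same kind, and so is $\nu/a_k$.

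Define
$$B_k=M_k\setminus(M_{k+1}\cup\dots\cup M_n),\qquad 1\le k\le n.$$
These are disjoint subsets of $S$, and $B_k\subseteq M_k\subseteq B_k\cup\dots\cup B_n$.

**Lemma 4 (Identification over many iterations).** For $1\le k<n$ and every $J\subseteq M_{k+1}$,
$$|\langle\Phi x_J,\Phi d_k\rangle|\le\xi_k\,a_ka_{k+1}.$$

*Proof.* Let $g=\Phi^*(\Phi d_k+e')$ be the proxy at iteration $k+1$. The set $\Delta_{k+1}$ has at least $s$ elements and is disjoint from $J$. By Lemma 1, (5) and (7),
$$|g_i|\le\|g_{\Delta_{k+1}}\|/\sqrt s\le Ca_k/\sqrt s\qquad(i\in J).$$
On the other hand,
$$\|x_J\|_1\le\sum_{j=k+1}^n\sqrt{|B_j|}\,a_j\le\sqrt s\,a_{k+1}\eta_k,\qquad \eta_k=\sum_{j=k+1}^nq^{j-k-1}\sqrt{|B_j|/s}.$$
Since $\sum_j|B_j|\le s$, Young's convolution inequality gives $\sum_k\eta_k^2\le(1-q)^{-2}$. Finally,
$$|\langle\Phi x_J,\Phi d_k\rangle|\le|\langle x_J,g\rangle|+|\langle\Phi x_J,e'\rangle|\le C(\eta_k+\nu/a_k)\,a_ka_{k+1}.\qquad∎$$

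So, at most iterations, the missed part of the signal is nearly orthogonal to the proxy. From this we derive three rates:
$$\rho_1=\delta\sqrt{1+(\sqrt\kappa-1)^2},\qquad \rho_2=\frac{2\delta}\pi+2\delta^2,\qquad \rho_3=\frac{2\delta}\pi+c_*\delta^3\ln^3\frac1\delta. \tag{8}$$
For the first we measure progress by the least squares objective, as in [10]. The proof is in Appendix A.

**Lemma 5 (Debiasing and pruning).** For $1\le k<n$, we have $\|\Phi\tilde d_{k+1}\|\le(\rho_1+\xi_k)\|\Phi\tilde d_k\|$.

The other two rates use the orthogonality of the vectors $x_{B_k}$.

**Lemma 6 (Average decay).** Let $\delta\le1/5$ and $\beta_k=\|x_{B_k}\|$. Then $\beta_k\le a_k\le2\beta_k$, and, for a suitable absolute constant $c_*$, the ratios $r_k=\beta_{k+1}/\beta_k$ satisfy
$$\sum_{k<n}r_k\le n\min\{\rho_2,\rho_3\}+C\sqrt n.$$

*Proof.* For $\delta\le1/5$ we have $K^2\le1+3.22\delta^2$ and $q\le1.51\delta$. Since $\beta_k^2\ge a_k^2-\sum_{k<j\le n}a_j^2$, (7) gives
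$$1\le\frac{a_k^2}{\beta_k^2}\le\frac{1-q^2}{1-2q^2}\le1+2.8\delta^2. \tag{9}$$

The vectors $b_k=x_{B_k}/\beta_k$ are orthonormal. Write $d_k/\beta_k=b_k+h_k$. The vector $h_k$ vanishes on $B_k$, so $\|h_k\|^2=\|d_k\|^2/\beta_k^2-1$. By (5) and (9),
$$\|h_k\|\le2.53\,\delta+\xi_k. \tag{10}$$

Define a symmetric contraction on $\mathbb R^S$ by $Gv=-(Ev)_S/\delta$, and put $\gamma_k=\langle b_{k+1},Gb_k\rangle$. Because $T_k\subseteq U_{k+1}$, the vectors $d_k$ and $x$ agree on $B_{k+1}$. Hence
$$\langle\Phi b_{k+1},\Phi d_k\rangle=\beta_{k+1}+\langle Eb_{k+1},d_k\rangle.$$
Dividing by $\beta_k$ and using Lemma 4 with $J=B_{k+1}$, we obtain
$$r_k\le\delta\gamma_k-\langle Eb_{k+1},h_k\rangle+\xi_k. \tag{11}$$

The restriction of $Eb_{k+1}$ to $S\cup T_k$ has norm at most $\delta$, and its component along $b_k$ is $-\delta\gamma_k$. The vector $h_k$ is supported in this set and is orthogonal to $b_k$. Therefore
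$$r_k\le\delta\psi(\gamma_k)+\xi_k,\qquad \psi(\gamma)=\gamma+2.53\,\delta\sqrt{1-\gamma^2}.$$
The function $\psi$ is concave, and $0<\psi'(2/\pi)<1$. Bounding it by its tangent at $2/\pi$ and applying Lemma 3 gives
$$\sum_{k<n}\psi(\gamma_k)\le(n-1)\psi(2/\pi)+1.$$
Since $2.53\sqrt{1-4/\pi^2}<2$, this proves the bound with $\rho_2$. The bound with $\rho_3$ needs a finer estimate of the middle term in (11), given in Appendix B. ∎

We can now state the upper bounds for SP.

**Theorem 1.** Let $\delta_{3s}\le\delta<\sqrt{\sqrt5-2}=0.48586\ldots$. There are $C$ and $\tau$, depending only on $\delta$, such that the SP iterates satisfy
$$\|x_S-x^n\|\le\exp(C\sqrt n)\,\rho^n\,\|x_S\|+\tau\|e'\|\qquad(n\ge1) \tag{12}$$
with $\rho=\rho_1$. If $\delta\le1/5$, this also holds with $\rho=\min\{\rho_2,\rho_3\}$. In each case $\rho^*(\delta)\le\rho$.

*Proof.* If $n$ is not active, (5) gives $\|d_n\|\le C\nu$. If $n=1$, use (5) and $a_1\le\|x\|$. So let $n\ge2$ be active. By (5), it suffices to show that $a_n\le\exp(C\sqrt n)\rho^na_1$.

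For $k\le n$ we have $\sqrt{1-\delta}\,a_k\le\|\Phi\tilde d_k\|\le Ca_k$. Lemma 5 then gives
$$a_n\le Ca_1\prod_{k<n}(\rho_1+\xi_k)\le\exp(C\sqrt n)\,\rho_1^na_1.$$
If $\delta\le1/5$ and $\rho=\min\{\rho_2,\rho_3\}$, Lemma 6 and the arithmetic–geometric mean inequality give
$$a_n\le2\beta_1\prod_{k<n}r_k\le2a_1\Big(\rho+\frac C{\sqrt n}\Big)^{n-1}\le\exp(C\sqrt n)\,\rho^na_1.$$
The last assertion holds because $\exp(C\sqrt n)$ is subexponential. ∎

For the lower bound, let
$$\mu(r)=\int|\cos\theta-r|=\frac2\pi\Big(\sqrt{1-r^2}+r\arcsin r\Big),\qquad0\le r\le1.$$
Since $\mu-r\mu'=\frac2\pi\sqrt{1-r^2}$, the ratio $r/\mu(r)$ increases strictly from $0$ to $1$. Define $\rho_-(\delta)$ as the unique solution of
$$\rho_-=\delta\,\mu(\rho_-). \tag{13}$$

**Lemma 7 (Slow runs).** Let $0<\delta<1$ and $0<r<\rho_-(\delta)$. There is $c=c(r,\delta)>0$ with the following property. For every $n\ge1$ and $s=n+2$, there are a matrix with all RICs at most $\delta$ and a nonzero $s$-sparse $x$ such that, on $y=\Phi x$, both algorithms satisfy
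$$\|x-x^k\|\ge\|x_{S\setminus T_k}\|\ge c\,r^k\|x\|\qquad(1\le k\le n),$$
however ties are broken.

The proof is in Appendix C. In these runs, small true entries are selected early. Each is then pruned just before it becomes the leading part of the error, because its least squares coefficient cancels at that moment.

**Theorem 2.** For SP, $\rho^*(\delta)\ge\rho_-(\delta)$ for all $0<\delta<1$, and (2) holds for $\delta\le1/5$.

*Proof.* The first claim follows from Lemma 7. Since $\mu(r)\ge\frac2\pi(1+r^2/2)$, (13) gives first $\rho_-\ge2\delta/\pi$ and then $\rho_-\ge2\delta/\pi+4\delta^3/\pi^3$. Theorem 1 supplies the upper bound in (2). ∎

The previous rate for SP is $\rho_0=\sqrt2\,\delta K$ [6, Theorem 1]. In the range considered,
$$\sqrt\kappa-1\le\frac{(1+\delta)\delta}{\sqrt{1-\delta^2}}\le\frac{\varphi\delta}{\sqrt{1-\delta^2}}\le\sqrt{K^2-1}$$
for both algorithms. Hence $\rho_1\le\rho_0/\sqrt2$. Also $\rho_1<1/2$ for $\delta\le0.431$, against $0.3063$ in [6].

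**Remark 1.** The faster rate costs essentially nothing in the error coefficient. Suppose that $\|d_n\|\le\rho_0\|d_{n-1}\|+(1-\rho_0)\tau_0\nu$, as proved with an explicit $\tau_0$ in [6]. Apply (12) at time $n-j$ and this recursion for the last $j$ steps, with $j$ large and fixed. Then (12) holds with any $\tau>\tau_0$, after enlarging $C$.

**Remark 2.** Some prefactor in (12) is necessary. Take $s$ large and a unit vector $x$ that is constant on a set $M\subset S$ of size $s-1$, with $\|x_M\|$ slightly below $\sqrt2\,\delta$. Let $v$ be a copy of $x_M$ placed outside $S$. A multiple $E$ of a reflection maps $x$ to $(v-(1+\epsilon)x_M)/2$, and $\|E\|\le\delta$ for small $\epsilon>0$. With $\Phi=(I+E)^{1/2}$, the first SP iteration misses all of $M$. Thus (1) fails for every $\rho<\sqrt2\,\delta$.

## IV. Compressive Sampling Matching Pursuit

CoSaMP selects twice as many candidates as SP and skips the second least squares problem. Neither change affects the leading constant.

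**Theorem 3.** Let $\delta_{4s}\le\delta$, where $2\varphi\delta^4+3\delta^2<1$, that is, $\delta<0.51016\ldots$. Then the CoSaMP iterates satisfy (12) with $\rho=\rho_1$, and with $\rho=\min\{\rho_2,\rho_3\}$ if $\delta\le1/5$. Moreover, $\rho^*(\delta)\ge\rho_-(\delta)$ for all $0<\delta<1$, and (2) holds for $\delta\le1/5$.

*Proof.* The condition on $\delta$ is $\rho_0<1$. The proofs of Theorems 1 and 2 use the algorithm only through Lemmas 2, 5, 6 and 7, all of which hold for CoSaMP. ∎

The table compares the bounds, rounded to three decimals.

| $\delta$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.48 |
|---|---|---|---|---|---|---|
| $\rho_0$ for SP [6] | 0.071 | 0.144 | 0.300 | 0.487 | 0.725 | 0.978 |
| $\rho_0$ for CoSaMP [7], [8] | 0.071 | 0.143 | 0.298 | 0.476 | 0.693 | 0.907 |
| New upper bound ($\rho_1$ or $\rho_2$) | 0.037 | 0.084 | 0.205 | 0.319 | 0.452 | 0.582 |
| New lower bound $\rho_-$ | 0.032 | 0.064 | 0.128 | 0.195 | 0.264 | 0.322 |

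**Remark 3.** Iterative hard thresholding with any fixed step size has worst-case rate at least $\delta$. Indeed, if $\Phi^*\Phi$ is diagonal with entries $1\pm\delta$ on $S$, it reduces to gradient descent. Since $\rho_2<\delta$ for $\delta\le0.18$, SP and CoSaMP have strictly better worst-case rates per iteration in that range.

## V. Conclusion

The worst-case convergence rate of both SP and CoSaMP is $2\delta/\pi+\delta^{3+o(1)}$. Single-iteration analyses lose a factor $\sqrt2$ because identification cannot often be at its worst. They lose a further factor $\pi/2$ because successive errors point in nearly orthogonal directions.

Our results concern long runs: the constant in $\exp(C\sqrt n)$ is not optimized, and the earlier bounds can be better for small $n$. We do not enlarge the range of $\delta$ in which convergence is known. The exact value of $\rho^*(\delta)$ at fixed $\delta$ remains open, as does the need for a logarithmic factor in (2).

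## Appendix

### A. Proof of Lemma 5

Put $F_k=\|\Phi\tilde d_k\|$, so that $\sqrt{1-\delta}\,a_k\le F_k\le Ca_k$.

*1) Debiasing.* Write $d_k=v+p$, where $v=x_{M_{k+1}}\ne0$ and $p$ is supported in $U_{k+1}$. For every real $t$, the vector $x^k+tp$ is feasible in step 3 of iteration $k+1$. Hence
$$F_{k+1}\le\operatorname{dist}(\Phi d_k,\mathbb R\Phi p)+2\nu.$$
By Lemma 4, the component of $\Phi d_k$ along $\Phi v$ has length at most $\xi_ka_k$. If $p=0$, this component is all of $\Phi d_k$, and (14) below is immediate.

Otherwise, let $\chi$ be the absolute cosine of the angle between $\Phi v$ and $\Phi p$. Wielandt's inequality [12] gives $\chi\le\delta$. Indeed, rescale the orthogonal vectors $v,p$ so that their images have unit norm. Then $\|v+p\|=\|v-p\|$ implies $(1+\chi)/(1-\chi)\le\kappa$.

In the plane spanned by $\Phi v$ and $\Phi p$, a unit vector perpendicular to $\Phi v$ has distance $\chi$ from $\mathbb R\Phi p$. Decomposing $\Phi d_k$ along and perpendicular to $\Phi v$, we get
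$$F_{k+1}\le\delta\|\Phi d_k\|+\xi_ka_k. \tag{14}$$

*2) The size of $u_k$.* Let $\alpha=1/(\sqrt\kappa-1)$, so that $(1+\alpha)^2=\kappa\alpha^2$. Consider
$$v_+=\tilde d_k+\alpha u_k=x_{M_k}+(1+\alpha)u_k,\qquad v_-=\tilde d_k-(1+\alpha)u_k=x_{M_k}-\alpha u_k.$$
The RIC bound gives
$$\kappa\|\Phi v_+\|^2-\|\Phi v_-\|^2\ge(1+\delta)\big(\|v_+\|^2-\|v_-\|^2\big)=(1+\delta)(\kappa-1)\alpha^2\|u_k\|^2.$$
Expand the left side in terms of $\Phi\tilde d_k$ and $\Phi u_k$. The terms in $\|\Phi u_k\|^2$ cancel, and $|\langle\Phi\tilde d_k,\Phi u_k\rangle|\le C\nu a_k$ by (3). So the left side is at most $(\kappa-1)F_k^2+C\nu a_k$, and
$$(1+\delta)\|u_k\|^2\le(\sqrt\kappa-1)^2F_k^2+C\nu a_k.$$

*3) Pruning.* By (3), (4) and the last inequality,
$$\|\Phi(\tilde d_k+w_k)\|^2\le F_k^2+(1+\delta)\|u_k\|^2+C\nu a_k\le(\rho_1/\delta)^2F_k^2+C\nu a_k.$$
For CoSaMP, $d_k=\tilde d_k+w_k$. For SP, optimality in step 5 gives $\|\Phi d_k\|\le\|\Phi(\tilde d_k+w_k)\|+2\nu$. In both cases $\|\Phi d_k\|\le(\rho_1/\delta)F_k+C\nu$. Together with (14), this proves the lemma. ∎

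### B. Proof of the Bound with $\rho_3$ in Lemma 6

The constants in $O(\cdot)$ are absolute here. Put $L=\ln(1/\delta)$. By Lemma 3, we can define $\omega\ge0$ by
$$\sum_{k<n}\gamma_k=n\Big(\frac2\pi-\omega^2\Big).$$
Let $\lambda=\omega+\delta$. We show that near equality in Lemma 3 forces the middle term of (11) to be small on average.

*1) Stability in Lemma 3.* The Fourier coefficients $\sigma_j$ of $\sigma(\theta)=\operatorname{sgn}\cos\theta$ vanish for even $j$, and $|\sigma_j|=2/(\pi|j|)$ for odd $j$. For $1\le k\le n$, set
$$z_k=\sum_{l=1}^n\sigma_{k-l}b_l,\qquad \zeta_k=Gb_k-z_k,\qquad \Gamma=(I-G^2)^{1/2},$$
$$Y_k=\|\zeta_k\|^2+\|\Gamma b_k\|^2,\qquad Z_k=\sum_{l=1}^n\frac{\|(\zeta_k)_{B_l}\|}{1+|k-l|}.$$
Then $\|z_k\|\le1$ and $\|\zeta_k\|\le2$. By parity, $z_k$ and $z_{k+1}$ have disjoint supports.

The vector $\zeta_k$ is the $k$-th Fourier coefficient of $\zeta(\theta)=Gb(\theta)-\sigma(\theta)b(\theta)$. We have
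$$Q(\theta):=\|\zeta(\theta)\|^2+\|\Gamma b(\theta)\|^2=2n-2\sigma(\theta)\langle b(\theta),Gb(\theta)\rangle\le4n,$$
and $\int|\cos\theta|\,Q=2n\omega^2$ by (6). The set $\{|\cos\theta|\le\lambda\}$ has normalized measure at most $\lambda$. Bessel's inequality therefore gives
$$\sum_kY_k\le\int Q\le4n\lambda+2n\omega^2/\lambda\le6n\lambda.$$

Next, $\|(\zeta_k)_{B_l}\|\le p_l:=\int\|\zeta(\theta)_{B_l}\|$ for every $k$. By the Cauchy–Schwarz inequality,
$$\sum_lp_l^2\le\int\frac1{|\cos\theta|+\lambda}\cdot\int(|\cos\theta|+\lambda)\,Q=O(n\lambda^2L).$$
Thus $\sum_lp_l=O(n\lambda L^{1/2})$. In $\sum_kZ_k$, the terms with $|k-l|\le\delta^{-2}$ contribute $O(L)\sum_lp_l$. The remaining terms contribute $O(\delta)$ for each $k$, by Cauchy–Schwarz and $\|\zeta_k\|\le2$. Writing $W_k=Y_k+Y_{k+1}+Z_k+Z_{k+1}$, we conclude that
$$\sum_{k<n}W_k=O(n\lambda L^{3/2}). \tag{15}$$

For $i,j\in\{k,k+1\}$ and any index set $J$, we also have
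$$|\langle\zeta_i,(z_j)_J\rangle|=O(Z_i),\qquad \|(Eb_i)_{U_k\setminus S}\|\le\delta\|\Gamma b_i\|. \tag{16}$$
The first bound follows from the decay of $\sigma_j$. The second follows from Lemma 1, since $\|(Eb_i)_S\|=\delta\|Gb_i\|$.

*2) The part of $h_k$ on $T_k$.* Write $\approx$ between vectors whose difference has norm at most $O(\delta^2)+\xi_k$. By (5), (9) and (10), both $d_k/\beta_k$ and $\tilde d_k/\beta_k$ are within $O(\delta)+\xi_k$ of $b_k$. Equation (3) says $u_k=-(E\tilde d_k+\Phi^*e')_{U_k}$, so
$$u_k/\beta_k\approx-(Eb_k)_{U_k}. \tag{17}$$
Likewise $(h_k)_{T_k}\approx-(Eb_k)_{T_k}$. For CoSaMP this is a restriction of (17), and for SP it follows from the normal equations of step 5.

On $T_k\cap S$ substitute $Eb_i=-\delta(z_i+\zeta_i)$, and on $T_k\setminus S$ use the second bound in (16). Since $z_k$ and $z_{k+1}$ have disjoint supports, we obtain
$$|\langle Eb_{k+1},(h_k)_{T_k}\rangle|\le O(\delta^2W_k+\delta^3)+\xi_k. \tag{18}$$

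*3) The part of $h_k$ off $T_k$.* This part is $v_k=x_{S\setminus(T_k\cup B_k)}/\beta_k$, and
$$-\langle Eb_{k+1},v_k\rangle=\delta\langle z_{k+1},v_k\rangle+\delta\langle\zeta_{k+1},v_k\rangle.$$
We have $\langle b_k,v_k\rangle=0$. For $l\ne k$, (7), (9) and (10) give
$$0\le\langle b_l,v_k\rangle=\frac{\|x_{B_l\setminus T_k}\|^2}{\beta_l\beta_k}\le\frac{\min\{\beta_l^2,\|d_k\|^2\}}{\beta_l\beta_k}\le(O(1)+\xi_k)\,q^{|l-k|}.$$
Only indices $l\equiv k\pmod2$ occur in $z_{k+1}$, and $q\le1.51\delta$. Hence
$$|\langle z_{k+1},v_k\rangle|\le O(\delta^2)+\xi_k. \tag{19}$$

Let $D_k=(S\cap U_k)\setminus T_k$. The set $S\setminus(T_k\cup B_k)$ is the disjoint union of $M_k\setminus B_k$ and $D_k$. In the first of these, the blocks $B_l$ with $l\ge k+2$ contribute norm $O(\delta^2)$ to $v_k$. On the second, $x=u_k+w_k$. By (17),
$$v_k\approx r_k(b_{k+1})_{M_k}+\delta(z_k+\zeta_k)_{D_k}+(w_k)_{D_k}/\beta_k.$$
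Here $r_k=O(\delta)$. Also $\|w_k\|/\beta_k\le\delta\|\Gamma b_k\|+O(\delta^2)+\xi_k$, by (4), (16) and (17). Taking inner products term by term gives
$$|\langle\zeta_{k+1},v_k\rangle|\le O(\delta W_k+\delta^2)+\xi_k. \tag{20}$$

*4) Summation.* Inserting (18)–(20) into (11) yields $r_k\le\delta\gamma_k+O(\delta^2W_k+\delta^3)+\xi_k$. By (15),
$$\sum_{k<n}r_k\le n\Big(\frac{2\delta}\pi-\delta\omega^2+O\big(\delta^2(\omega+\delta)L^{3/2}\big)\Big)+C\sqrt n.$$
Maximizing over $\omega\ge0$ bounds the bracket by $2\delta/\pi+O(\delta^3L^3)$. ∎

### C. Proof of Lemma 7

Geometric solutions and tridiagonal Toeplitz matrices give the classical lower bounds for gradient methods [13]. Here we instead use a Toeplitz matrix with a two-valued symbol as a block of the inverse Gram matrix.

*1) A Toeplitz matrix.* Put $\delta'=r/\mu(r)<\delta$, and fix $\delta''\in(\delta',\delta)$ independently of $n$. Let $c_j=c_{-j}$ be the Fourier coefficients of
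$$\frac{1+\delta'\operatorname{sgn}(\cos\theta-r)}{1-\delta'^2}.$$
Then $(1-\delta'^2)(c_1-rc_0)=-r+\delta'\mu(r)=0$, so $c_1=rc_0$.

The function takes the values $1/(1\pm\delta')$. Hence $H=(c_{i-j})_{i,j=1}^{n+1}$ has its spectrum between these values. Perturbing $c_{\pm2},\dots,c_{\pm n}$ slightly and symmetrically, we may assume
$$\|H^{-1}-I\|\le\delta'',\qquad c_1=rc_0,\qquad c_j\ne r^jc_0\quad(2\le j\le n).$$

*2) The signal.* Let $S=\{0,1,\dots,n+1\}$ and $x'=(r^j)_{j=1}^{n+1}$. Obtain $g'$ from $x'$ by setting entries $1$ and $2$ to zero. For a large number $X$, define
$$v=\frac{g'-H^{-1}x'}X,\qquad A_0=\begin{pmatrix}1&v^*\\ v&H^{-1}+vv^*\end{pmatrix},\qquad x=\begin{pmatrix}X-\langle v,x'\rangle\\ x'\end{pmatrix}.$$
Let $\iota_k$ be the $k$-th coordinate vector. For $1\le k\le n$, put $p_k'=r^kH\iota_k/c_0$ and $p_k=(-\langle v,p_k'\rangle,\,p_k')$. Direct multiplication gives
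$$A_0x=(X,g'),\qquad A_0p_k=(r^k/c_0)\,\iota_k. \tag{21}$$

We have $\|x'\|\le(1-r^2)^{-1/2}$, $\|v\|\le3\|x'\|/X$ and $\|p_k'\|\le\kappa$. So we can fix $X$, independently of $n$, such that $\|A_0-I\|<\delta$ and $(x-p_k)_0\ne0$ for all $k$. Then $\|x\|\le1/c$ for some $c=c(r,\delta)>0$.

For $j\ge1$ we have $(x-p_k)_j=r^j-r^kc_{j-k}/c_0$. This is nonzero for $j<k$ because $|c_{j-k}|\le c_0$, and for $j\ge k+2$ by part 1. It vanishes for $j=k,k+1$. Therefore
$$\operatorname{supp}(x-p_k)=S\setminus\{k,k+1\}. \tag{22}$$

*3) The measurement matrix.* Choose $f\in\mathbb R^S$ orthogonal to none of $x,p_1,\dots,p_n$. Add $3s$ *outside* indices, on which $x$ is zero. Define a symmetric matrix $A$ to be $A_0$ on $S$ and the identity on the outside indices, with $A_{ij}=\epsilon f_j$ for $i\notin S$, $j\in S$. For small $\epsilon>0$ we have $\|A-I\|\le\delta$, so $\Phi=A^{1/2}$ has all RICs at most $\delta$. From now on, $O(\cdot)$ refers to $\epsilon\to0$ with everything else fixed.

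Suppose that $S\setminus J$ is $\{k\}$ or $\{k,k+1\}$. Then the least squares solution $z$ on $J$ satisfies
$$z_S=x-p_k+O(\epsilon^2),\qquad z_i=\epsilon\langle f,p_k\rangle+O(\epsilon^2)\quad(i\in J\setminus S). \tag{23}$$
Indeed, the vector given by the leading terms is supported in $J$ by (22). By (21), it satisfies the normal equations up to $O(\epsilon^2)$.

*4) The run.* We claim that, for small $\epsilon$ and $1\le k\le n$, the set $S\setminus U_k$ is $\{k\}$ or $\{k,k+1\}$, and $U_k$ contains at least two outside indices.

By (21), the first proxy vanishes at indices $1$ and $2$. Its other entries on $S$ are nonzero constants, and it equals $\epsilon\langle f,x\rangle\ne0$ at every outside index. This proves the claim for $k=1$.

Assume the claim for $k$. By (22) and (23), $\tilde x^k$ has $s-2$ entries of exact order $1$ and at least two of exact order $\epsilon$, while its entry $k+1$ is $O(\epsilon^2)$. Hence $T_k$ consists of $S\setminus\{k,k+1\}$ and two outside indices. For both algorithms,
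$$(x^k)_S=x-p_k+O(\epsilon^2),\qquad (x^k)_{T_k\setminus S}=O(\epsilon),$$
where for SP we apply (23) again with $J=T_k$.

The next proxy $A(x-x^k)$ thus equals $(r^k/c_0)\iota_k+O(\epsilon^2)$ on $S$. It is $O(\epsilon)$ outside $S$, and equals $\epsilon\langle f,p_k\rangle+O(\epsilon^2)$ at the $3s-2\ge2s$ outside indices not in $T_k$. So $\Delta_{k+1}$ contains $k$ but not $k+1$. Since $U_{k+1}\supseteq T_k$, this proves the claim for $k+1$.

In particular $k\notin T_k$, so $\|x_{S\setminus T_k}\|\ge r^k\ge c\,r^k\|x\|$ for $1\le k\le n$. ∎

The matrix above is square. To obtain $m\ll N$, take its direct sum with a very wide matrix satisfying $\delta_{4s}\le\delta$. The added columns have zero proxy and are not selected during these $n$ iterations.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

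[3] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[4] S. Foucart, "Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants," in *Approximation Theory XIII*, Springer, 2012.

[5] K. Lee, Y. Bresler and M. Junge, "Oblique pursuits for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] C.-B. Song, S.-T. Xia and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073.

[7] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656.

[8] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

[9] S. Satpathi and M. Chakraborty, "On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms," arXiv:1404.4927.

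[10] P. Jain, A. Tewari and I. S. Dhillon, "Orthogonal matching pursuit with replacement," arXiv:1106.2774.

[11] X. Li, Y. Shi and I. Gutman, *Graph Energy*, Springer, 2012.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.
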